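# The Sketch Size Threshold of Sketchy Empirical Natural Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many coordinates the sketchy empirical natural gradient method (SENG) of Yang et al. must sample in order to converge. Let $\varrho$ be the batch size of the empirical Fisher matrix and let $\tau\ge1$ bound the ratio of its trace to the damping. With row-norm sampling, a fixed sketch size of order $\tau\sqrt{\min\{\tau,\varrho\}}$ makes the gradient tend to zero almost surely, even under persistent gradient noise. This order is optimal. For every sketch size between $2$ and a constant fraction of it, there is a smooth convex problem on which full-batch SENG diverges almost surely. The neural tangent kernel (NTK) regime has no such threshold. There, suitably damped SENG converges linearly for every sketch size, at a width nearly quadratic, instead of quartic, in the number of samples.

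## 1 Introduction

A deep network is trained by minimizing an empirical risk
$$\Psi(\theta)=\frac1N\sum_{i=1}^N\psi_i(\theta),\qquad \theta\in\mathbb R^n .$$
Natural gradient methods precondition the gradient with a damped Fisher matrix. When this matrix has low rank, the Sherman–Morrison–Woodbury (SMW) formula reduces a step to a regularized least squares problem (Ren & Goldfarb, 2019). SENG (Yang et al., 2020) solves that problem on a random sample of $q$ of its $n$ rows.

Yang et al. prove that $\nabla\Psi(\theta_k)\to0$ with probability $\prod_k(1-\delta_k)$, where $\delta_k$ bounds the probability that the $k$-th sketch is inaccurate. The product vanishes when $\delta_k$ is constant, so a fixed sketch size is not covered in general. For subsampled Newton methods, a fixed Hessian sample is harmless because the preconditioner is positive definite (Bollapragada et al., 2016). Goldshlager et al. (2025) allow any batch size in a natural gradient method, but they sample data points, by volume sampling. SENG samples coordinates, and its preconditioner is not symmetric.

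The bias of sketched regression has been studied by Wang et al. (2017) and Dereziński et al. (2021), and recently by Niu et al. (2025; 2026), Ma et al. (2026) and Liu & Schäfer (2026). These works bound or correct the bias of an inverse, a projection or a regression solution. A sample size with exponent $3/2$ occurs in Proposition 2.8 of Niu et al. (2025), where it comes from a coarse argument and is then improved. For the convergence of SENG, the exponent $3/2$ turns out to be necessary.

In the NTK regime, the analyses of natural gradient descent (Zhang et al., 2019), of a sketch-preconditioned Gauss–Newton method (van den Brand et al., 2021) and of SENG use ReLU networks with width of order $N^4$. For gradient descent, order $N^2$ is obtained by Song & Yang (2019) for well-dispersed data, and by Munteanu et al. (2022) with a paired initialization and a different output scaling.

In this paper, we strengthen both convergence theorems of Yang et al. The main result is a matching pair: almost sure convergence above an explicit sketch size (Theorem 2), and almost sure divergence below a constant fraction of it (Theorem 3). Neither bound contains a logarithmic factor. We also prove linear convergence in the NTK regime for every $q\ge1$, at nearly quadratic width under the standard initialization (Theorem 4). Like the earlier analysis, ours concerns the variant of SENG that stores per-sample gradients explicitly.

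## 2 The Empirical Fisher Information Matrix

For a mini-batch $i_1,\dots,i_\varrho$, the empirical Fisher information matrix (EFIM) is
$$M=UU^\top,\qquad U=\varrho^{-1/2}\,[\nabla\psi_{i_1}(\theta),\dots,\nabla\psi_{i_\varrho}(\theta)].$$
At iteration $k$, SENG keeps one diagonal block of this matrix per layer. We denote the resulting block diagonal matrix by $B_k$. The blocks are processed separately, so Section 3 describes a single block. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

## 3 The SENG Method

### 3.1 Exact and Sketched Directions

Given a gradient estimate $g$ and a damping $\lambda>0$, the exact direction is
$$d=-(\lambda I+M)^{-1}g=-\frac{g-Ub}{\lambda},\qquad b=\arg\min_{c}\ \|Uc-g\|^2+\lambda\|c\|^2 .$$
Let $\Omega\in\mathbb R^{q\times n}$ be a sketching matrix and $S=\Omega^\top\Omega$. SENG computes
$$\hat d=-\frac{g-U\hat b}{\lambda},\qquad \hat b=\arg\min_{c}\ \|\Omega(Uc-g)\|^2+\lambda\|c\|^2 ,$$
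and updates $\theta_{k+1}=\theta_k+\alpha_k\hat d_k$. By the SMW formula,
$$\hat d=-(\lambda I+MS)^{-1}g. \tag{1}$$

### 3.2 Row Sampling and Its Parameters

Let $p$ be a probability vector with $p_i>0$ whenever $M_{ii}>0$. Draw $i_1,\dots,i_q$ independently from $p$, and let row $t$ of $\Omega$ be $e_{i_t}^\top/\sqrt{qp_{i_t}}$. This normalization makes $U^\top SU$ unbiased. Yang et al. propose two choices of $p$:

- uniform sampling, $p_i=1/n$;
- row-norm sampling, $p_i=M_{ii}/\operatorname{tr}M$, which they call leverage score sampling.

Our bounds involve
$$\tau=\max_{i:\,p_i>0}\frac{M_{ii}}{\lambda p_i},\qquad \kappa=\frac{\|M\|}{\lambda},\qquad \varrho_\lambda=\operatorname{tr}\big[M(\lambda I+M)^{-1}\big],\qquad \chi=\min\{\kappa,\varrho_\lambda\}.$$
We always have $\kappa\le\operatorname{tr}M/\lambda\le\tau$ and $\varrho_\lambda\le\varrho$, so $\chi\le\min\{\tau,\varrho\}$. For row-norm sampling, $\tau=\operatorname{tr}M/\lambda\le\varrho\kappa$.

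## 4 Convergence Analysis

We first give a sketch size that suffices for general smooth objectives, then show that its order is necessary, and finally turn to wide networks.

### 4.1 Global Convergence

Let $\mathcal F_k$ contain the history before iteration $k$, together with $\theta_k$, $\lambda_k$, and the current $U$, $p$ and $q$ of each layer. Given $\mathcal F_k$, fresh sketches are drawn as in Section 3.2. The point $\theta_0$ and the numbers $\alpha_k,\sigma_k$ are deterministic. We retain the three conditions that Yang et al. place on the problem.

**Assumption 1.**

- **B.1.** $\Psi\ge\Psi_*>-\infty$, and $\nabla\Psi$ is $L_\Psi$-Lipschitz.
- **B.2.** $h_1I\preceq B_k+\lambda_kI\preceq h_2I$ for all $k$, with constants $h_1,h_2>0$.
- **B.3.** Given $\mathcal F_k$, the vector $g_k$ is independent of the current sketches, has mean $\nabla\Psi(\theta_k)$, and satisfies $\mathbb E[\|g_k-\nabla\Psi(\theta_k)\|^2\mid\mathcal F_k]\le\sigma_k^2$.

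**Theorem 2.** *Let Assumption 1 hold and let $0<\alpha_k\le h_1/(2L_\Psi)$. Suppose that, in every layer and iteration,*
$$q\ \ge\ \tau\max\{25,\,4\sqrt\chi\}. \tag{2}$$
*Then, for every $T$,*
$$\sum_{k<T}\alpha_k\,\mathbb E\|\nabla\Psi(\theta_k)\|^2\le4h_2\Big(\Psi(\theta_0)-\Psi_*+\frac{L_\Psi}{h_1^2}\sum_{k<T}\alpha_k^2\sigma_k^2\Big). \tag{3}$$
*If also $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2\sigma_k^2<\infty$, then $\nabla\Psi(\theta_k)\to0$ almost surely.*

*In particular, if $\tau\le\bar\tau$ throughout, with $\bar\tau\ge1$, then any fixed $q\ge25\,\bar\tau\sqrt{\min\{\bar\tau,\varrho\}}$ suffices.*

Appendix A contains the proof. For row sampling with replacement, this improves Theorem 3 of Yang et al. in three ways.

- **Probability.** Convergence has probability one at a fixed sketch size. If $B_k$ is singular, then $\lambda_k\ge h_1$, and row-norm sampling with $q\ge25\varrho(h_2/h_1)^{3/2}$ satisfies (2) under B.2 alone.
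- **Conditioning.** Take $h_1=\lambda$ and $h_2=\lambda(1+\kappa)$ with $\kappa\ge1$. The earlier proof needs squared sketching errors of order $\kappa^{-3}$. Standard sampling bounds then ask for at least order $\varrho\kappa^3$ rows, times a factor that grows with $k$. Here $O(\varrho\kappa^{3/2})$ rows suffice under row-norm sampling.
- **Noise.** The condition $\sum\alpha_k\sigma_k^2<\infty$ becomes $\sum\alpha_k^2\sigma_k^2<\infty$, which permits constant variance. With bounded variance and steps of order $T^{-1/2}$, (3) gives $\min_{k<T}\mathbb E\|\nabla\Psi(\theta_k)\|^2=O(T^{-1/2})$.

### 4.2 Divergence below the Threshold

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\min\{\bar\tau,\varrho\}\ge1/c$ and*
$$2\le q\le c\,\bar\tau\sqrt{\min\{\bar\tau,\varrho\}}.$$
*For arbitrarily large $n$, there are $N=\varrho$ smooth convex Lipschitz losses on $\mathbb R^n$, whose average $\Psi$ attains its minimum, such that full-batch SENG with one block, $\lambda_k=1$, and either uniform or row-norm sampling behaves as follows.*

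1. *Assumption 1 holds with $L_\Psi=h_1=1$, $h_2=1+\bar\tau$ and $\sigma_k=0$. Moreover, $\tau\le\bar\tau$ at every point.*
2. *For every $\theta_0$ that is not a minimizer and all $\alpha_k\in(0,1]$ with $\sum\alpha_k=\infty$, almost surely $\Psi(\theta_k)\to\infty$ and $\|\nabla\Psi(\theta_k)\|$ tends to a positive constant.*

Appendix B contains the proof. We have not optimized $c$.

Theorems 2 and 3 place the worst-case threshold at $\Theta(\bar\tau\sqrt{\min\{\bar\tau,\varrho\}})$, which is $\Theta(\bar\tau^{3/2})$ for large batches. Divergence can occur even when the sketched direction is very accurate. At $q\asymp\bar\tau^{3/2}$, Lemma 5 gives $\mathbb E\|\hat d-d\|^2=O(\bar\tau^{-1/2})\|d\|^2$. However, $d$ can be almost orthogonal to $g$, and a small bias then turns it uphill.

A two-row example shows the change of sign. Let the rows of $U$ be $\sqrt{0.9}\,(1,0)$ and $\sqrt{0.1}\,(0.8,0.6)$, let $g=(4\sqrt{0.9},\sqrt{0.1})^\top$, and use row-norm sampling with $q=2$. As $\lambda\downarrow0$, the quantity $\lambda g^\top\hat d$ tends to $0.22$, $0$ or $-11.52$, with probabilities $0.81$, $0.18$ and $0.01$. Its mean tends to $0.063>0$.

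The restriction $q\ge2$ is needed. For $q=1$, row-norm sampling gives $\mathbb E\hat b=U^\top g/(\lambda+\operatorname{tr}M)$, and hence $\mathbb E\,g^\top\hat d\le-\|g\|^2/(\lambda+\operatorname{tr}M)$. One sampled row always gives descent in expectation, whereas two need not.

### 4.3 Linear Convergence in Wide Neural Networks

We use the model of Zhang et al. and Yang et al.,
$$f(x,\theta)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{w_r^\top x,0\},\qquad\theta=(w_1,\dots,w_m).$$
The weights are initialized independently, with $w_r\sim\mathcal N(0,\nu^2I)$ and $a_r$ uniform on $\{\pm1\}$. The signs $a_r$ stay fixed. The data satisfy $\|x_i\|=1$ and $|y_i|\le y_{\max}$.

Let $f(\theta)\in\mathbb R^N$ be the output vector. Let $J(\theta)\in\mathbb R^{N\times n}$ be its Jacobian, with blocks $m^{-1/2}a_r\mathbf 1\{w_r^\top x_i>0\}x_i^\top$, and write $J_k=J(\theta_k)$. The loss is $\frac12\|f(\theta)-y\|^2$. As in Yang et al., SENG uses $U_k=J_k^\top$ and $g_k=J_k^\top(f(\theta_k)-y)$.

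The damping $\lambda$ and step size $\alpha\in(0,1]$ are now constant. The symbol $\lambda_0$ denotes the smallest eigenvalue of $K=\mathbb E\,J_0J_0^\top$, which we assume positive.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $\delta\in(0,1)$ and*
$$m\ \ge\ C\Big(1+\frac{y_{\max}^2}{\nu^2}\Big)\frac{N^2\log(eN/\lambda_0)}{\lambda_0^4\,\delta^2}. \tag{4}$$
*Use row-norm sampling with any fixed $q\ge1$ and any $\lambda\ge25N/q$. With probability at least $1-\delta$, for all $k$ simultaneously,*
$$\|f(\theta_k)-y\|^2\le\frac{8N}{\lambda_0\delta}\Big(1-\frac{\alpha\lambda_0}{4\lambda+2\lambda_0}\Big)^k\|f(\theta_0)-y\|^2. \tag{5}$$

*Alternatively, use any sketches for which, with conditional probability at least $1-\delta_k$, we have $\big|\|\Omega_kv\|^2-\|v\|^2\big|\le\frac27\|v\|^2$ for all $v$ in the range of $J_k^\top$. Then, for any $\lambda>0$, (5) holds with probability at least $1-\delta-\sum_k\delta_k$.*

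Appendix C contains the proof. For example, $q=\lceil25N/\lambda_0\rceil$, $\lambda=\lambda_0$ and $\alpha=1$ give the rate $(5/6)^k$.

Theorem 4 of Yang et al. uses the width $N^4/(\nu^2\lambda_0^4\delta^3)$ of Zhang et al. Its proof needs sketch distortion of order $\operatorname{cond}(J_0J_0^\top)^{-2}$ at every iteration. It has no prefactor, whereas (5) does. The prefactor only adds $\log(8N/(\lambda_0\delta))$ to the logarithm of the inverse accuracy in the iteration count.

## 5 Conclusion

The sketch size that guarantees global convergence of SENG has order $\bar\tau\sqrt{\min\{\bar\tau,\varrho\}}$. Order $\bar\tau$ already makes the direction accurate, and the remaining factor is needed to control its bias along the gradient. In the NTK regime, an accurate direction is enough. We do not treat sampling without replacement, the implicit variant of SENG, or a random mini-batch shared by the gradient and the EFIM.

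## Appendix A. Proof of Theorem 2

We begin with two moment bounds. Their proof uses the leave-one-out and exchangeability method of Zhang (2003) and Mourtada & Rosasco (2022). Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 5.** *If $s=\tau/q\le1/25$, then for every fixed $g$,*
$$\mathbb E\|\hat d-d\|^2\le4s\|d\|^2,\qquad \big|\mathbb E\,g^\top\hat d-g^\top d\big|\le s\sqrt\chi\,|g^\top d|.$$

*Proof.* By rescaling $U$, we may take $\lambda=1$. Put $H=I+U^\top U$, $\hat H=I+U^\top SU$ and $x=-d$. Then
$$g=x+Ub,\qquad b=U^\top x,\qquad U^\top g=Hb,\qquad g^\top x=\|x\|^2+\|b\|^2 .$$
For a fixed $v\in\mathbb R^n$, define
$$\xi_v=U^\top(S-I)v,\qquad\beta_v=\hat H^{-1}\xi_v,\qquad a(v)=\mathbb E\,\xi_v^\top\hat H^{-1}\xi_v .$$
Substituting $g=x+Ub$ in $\hat b=\hat H^{-1}U^\top Sg$ gives
$$\hat b-b=\beta_x,\qquad \hat d-d=U\beta_x. \tag{6}$$

*Step 1: basic estimates.* Fix $v$ and drop it from the notation. Let $z_t=U^\top e_{i_t}/\sqrt{p_{i_t}}$ and $\zeta_t=v_{i_t}/\sqrt{p_{i_t}}$. Then
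$$\|z_t\|^2\le\tau,\qquad \mathbb E z_tz_t^\top=U^\top U,\qquad\mathbb Ez_t\zeta_t=U^\top v,\qquad\mathbb E\zeta_t^2\le\|v\|^2 .$$
Also, $\hat H=I+q^{-1}\sum_tz_tz_t^\top$ and $\xi=q^{-1}\sum_t(z_t\zeta_t-U^\top v)$. Independence and exchangeability give, respectively,
$$a\le\mathbb E\|\xi\|^2\le s\|v\|^2,\qquad \mathbb E(z_1^\top\beta)^2=\mathbb E\,\beta^\top(\hat H-I)\beta\le a. \tag{7}$$

Let $H_-=\hat H-z_1z_1^\top/q$ and $\beta_-=H_-^{-1}(\xi-z_1\zeta_1/q)$. These depend only on samples $2,\dots,q$, and $H_-\succeq I$. The equation $\hat H\beta=\xi$ rearranges to
$$\beta=\beta_-+q^{-1}H_-^{-1}z_1r,\qquad r=\zeta_1-z_1^\top\beta. \tag{8}$$

*Step 2: mean square error.* Draw an independent sample $(z_0,\zeta_0)$. Let $\beta',r'$ be the values of $\beta,r$ when it replaces sample $1$. Then $(z_0,\beta',r')$ has the same law as $(z_1,\beta,r)$, and (8) gives
$$z_0^\top\beta=z_0^\top\beta'+q^{-1}z_0^\top H_-^{-1}(z_1r-z_0r').$$
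Since $z_0$ is independent of $\beta$, (7) yields
$$\|U\beta\|_{L^2}=\|z_0^\top\beta\|_{L^2}\le\sqrt a+2s(\|v\|+\sqrt a)\le2\sqrt s\,\|v\|.$$
Taking $v=x$ in (6) proves the first claim.

*Step 3: a bound for $a(Ub)$.* Take $v=Ub$. Write $|z|_-^2=z^\top H_-^{-1}z$ and $V=\mathbb E\,\zeta_1^2|z_1|_-^2$. Exchangeability, (8), and the independence of $\beta_-$ from sample $1$ give
$$a=\mathbb E\,(z_1\zeta_1-U^\top v)^\top\beta=q^{-1}\,\mathbb E\big[(z_1\zeta_1-U^\top v)^\top H_-^{-1}z_1r\big].$$
Conditioning on $H_-$ and bounding a variance by a second moment shows that $\mathbb E|z_1\zeta_1-U^\top v|_-^2\le V$. By (7), $\big\||z_1|_-r\big\|_{L^2}\le\sqrt V+\sqrt{\tau a}$. The Cauchy–Schwarz inequality now gives $a\le V/q+\sqrt{s}\sqrt{aV/q}$, and therefore
$$a\le(1+\sqrt s)^2\,V/q .$$

Here $\zeta_1^2=(z_1^\top b)^2\le\tau\|b\|^2$. The SMW formula gives $|z_1|_-^2\le(1+s)z_1^\top\hat H^{-1}z_1$. By exchangeability and convexity of the trace of the inverse,
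$$\mathbb E\,z_1^\top\hat H^{-1}z_1=\mathbb E\operatorname{tr}(I-\hat H^{-1})\le\operatorname{tr}(I-H^{-1})=\varrho_\lambda .$$
Thus $a(Ub)\le4s\varrho_\lambda\|b\|^2$. Since (7) also gives $a(Ub)\le s\kappa\|b\|^2$, we obtain $a(Ub)\le4s\chi\|b\|^2$.

*Step 4: bias.* Because $(\hat H-H)b=\xi_{Ub}$,
$$g^\top(\hat d-d)=b^\top H\hat H^{-1}\xi_x=b^\top\xi_x-\xi_{Ub}^\top\hat H^{-1}\xi_x .$$
The first term has mean zero. Hence
$$|\mathbb E\,g^\top(\hat d-d)|\le\sqrt{a(Ub)\,a(x)}\le2s\sqrt\chi\,\|b\|\|x\|\le s\sqrt\chi\,g^\top x.\qquad\square$$

*Proof of Theorem 2.* Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, $\nabla_k=\nabla\Psi(\theta_k)$, $A_k=B_k+\lambda_kI$ and $\bar d_k=\mathbb E_k\hat d_k$. By (1) and B.3, $\bar d_k$ is the mean sketched direction for the input $\nabla_k$. Apply Lemma 5 in each layer and sum over the layers. Using (2) and $(1+2/5)^2\le2$, we get
$$\nabla_k^\top\bar d_k\le-\tfrac34\nabla_k^\top A_k^{-1}\nabla_k,\qquad\|\bar d_k\|\le\frac{\sqrt2}{h_1}\|\nabla_k\|,$$
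$$\mathbb E_k\|\hat d_k\|^2\le2\,\mathbb E_k\|A_k^{-1}g_k\|^2\le\frac2{h_1}\nabla_k^\top A_k^{-1}\nabla_k+\frac{2\sigma_k^2}{h_1^2}. \tag{9}$$
By induction, all iterates are square integrable. Smoothness and the step size bound give
$$\begin{aligned}\mathbb E_k\Psi(\theta_{k+1})&\le\Psi(\theta_k)-\alpha_k\Big(\frac34-\frac{L_\Psi\alpha_k}{h_1}\Big)\nabla_k^\top A_k^{-1}\nabla_k+\frac{L_\Psi\alpha_k^2\sigma_k^2}{h_1^2}\\&\le\Psi(\theta_k)-\frac{\alpha_k}{4h_2}\|\nabla_k\|^2+\frac{L_\Psi\alpha_k^2\sigma_k^2}{h_1^2}.\end{aligned}$$
Taking expectations and summing proves (3).

The rest is a standard crossing argument (cf. Bertsekas & Tsitsiklis, 2000). Under the summability conditions, (3) implies that $\sum\alpha_k\|\nabla_k\|^2<\infty$ almost surely, so $\liminf\|\nabla_k\|=0$. By (3) and (9), the martingale $\sum_k\alpha_k(\hat d_k-\bar d_k)$ is bounded in $L^2$ and converges almost surely.

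Fix an outcome with these properties and suppose that $\limsup\|\nabla_k\|>2\epsilon>0$. There are arbitrarily large $i<j$ with $\|\nabla_i\|\ge2\epsilon$, $\|\nabla_j\|<\epsilon$, and $\|\nabla_k\|\ge\epsilon$ for $i\le k<j$. For these indices,
$$\frac{\epsilon}{L_\Psi}\le\|\theta_j-\theta_i\|\le\frac{\sqrt2}{h_1\epsilon}\sum_{k\ge i}\alpha_k\|\nabla_k\|^2+\Big\|\sum_{k=i}^{j-1}\alpha_k(\hat d_k-\bar d_k)\Big\|.$$
The right side tends to zero as $i\to\infty$, a contradiction. $\square$

## Appendix B. Proof of Theorem 3

We first construct a subproblem whose mean sketched direction points uphill, and then realize it with an EFIM.

**Lemma 6.** *Let $\tau$ be an even integer, $\mu=\min\{\tau,\varrho\}\ge10^{10}$, and $2\le q\le10^{-5}\tau\sqrt\mu$. For every multiple $n$ of $\tau$, there are a matrix $U$ with $n$ rows and at most $\varrho-1$ columns, and a vector $g\in\mathbb R^n$, with the following properties. Every row of $U$ has squared norm $\tau/n$, every $|g_i|\le n^{-1/2}$, and under uniform sampling*
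$$\mathbb E\,g^\top(I+UU^\top S)^{-1}g\le-1/\tau .$$

*Proof. Step 1: construction.* Set
$$\omega=\min\{1,\tau/q\},\qquad D=\lceil4000/\omega^2\rceil,\qquad p=2/\tau,\qquad\epsilon=Dp,\qquad\gamma=\omega/40 .$$
Since $\omega^{-2}\le10^{-10}\mu$, we have $D\le5\cdot10^{-7}\mu$. Consequently,
$$D+2\le\varrho,\qquad\epsilon\le10^{-6},\qquad q^{-1/2}\le\omega,\qquad\tau\epsilon^q\le1. \tag{10}$$
The third inequality uses $q\le\tau^2$. For the fourth, if $q\le\tau$ then $D=4000$ and $\tau\epsilon^2=6.4\cdot10^7/\tau\le1$. If $q>\tau$, then $\tau\epsilon^q\le q\,10^{-6q}\le1$.

Let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$. Divide the $n$ rows into types:

| Type | Fraction of rows | Row of $\sqrt n\,U$ | Entry of $\sqrt n\,g$ |
|---|---|---|---|
| $0$ | $1-\epsilon$ | $\sqrt\tau\,e_0^\top$ | $1$ |
| $j=1,\dots,D$ | $p$ each | $\sqrt{\tau/2}\,(e_0+e_j)^\top$ | $1/\sqrt2-\gamma$ |

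*Step 2: solution of the sketched problem.* Let $n_j$ count the sampled rows of type $j$. Put $F=n_0/q$ and $s_j=n_j/(qp)$ for $j\ge1$, and define
$$Y=\sum_{j=1}^D\frac p{1+s_j},\qquad W=\sum_{j=1}^D\frac{ps_j}{1+s_j},\qquad Z=F+\frac1\tau+\frac W2,\qquad Q=\frac{1-\epsilon+Y/2}Z .$$
Note that $Y+W=\epsilon$ and $Q\le1/Z$.

In the variables $r=1-\sqrt\tau\,\hat b_0$ and $u_j=\sqrt{\tau/2}\,\hat b_j$, the sketched objective is
$$\frac{(1-r)^2}\tau+Fr^2+p\sum_{j=1}^D\Big[u_j^2+s_j\big(r/\sqrt2-\gamma-u_j\big)^2\Big].$$
Minimizing over $u_j$ leaves the residual $(r/\sqrt2-\gamma)/(1+s_j)$ on type $j$. The last term then equals $W(r/\sqrt2-\gamma)^2$. Minimizing over $r$ gives $r=(1/\tau+\gamma W/\sqrt2)/Z$. Hence
$$\begin{aligned}g^\top(g-U\hat b)&=(1-\epsilon)r+Y\big(1/\sqrt2-\gamma\big)\big(r/\sqrt2-\gamma\big)\\&=\frac Q\tau-\frac\gamma{\sqrt2}\Big(Y-WQ+\frac Y{\tau Z}\Big)+\gamma^2Y\Big(1-\frac W{2Z}\Big)\\&\le\frac Q\tau-\frac\gamma{\sqrt2}(Y-WQ)+\gamma^2\epsilon .\end{aligned}\tag{11}$$
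By (1), the left side is the quadratic form in the lemma.

*Step 3: the main term.* Define
$$X=p\sum_{j=1}^D(s_j-1)=1-\epsilon-F,\qquad R=\frac p2\sum_{j=1}^D\frac{(1-s_j)^2}{1+s_j}.$$
Then $\mathbb EX=0$ and $\mathbb EX^2\le\epsilon/q$. Direct substitution gives
$$Y-W=R-X/2,\qquad(Q-1)Z=3X/4+R/2-1/\tau. \tag{12}$$
The scaled binomial variable $s_j$ has mean $1$ and variance $v=(1-p)/(qp)\ge0.4\,\omega$. Its third central moment is $(1-p)(1-2p)/(qp)^2\le v^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{(1-s_j)^2}{1+s_j}\ge\frac{v^2}{\mathbb E[(1-s_j)^2(1+s_j)]}\ge\frac v{2+v}\ge\frac\omega6 .$$
Therefore $\mathbb ER\ge\epsilon\omega/12$.

*Step 4: the error terms.* The event $F<1/2$ requires at least $\lfloor q/2\rfloor+1$ samples of nonzero type. Since $\lfloor q/2\rfloor\ge q/3$ for $q\ge2$,
$$\mathbb P(F<1/2)\le2^q\epsilon^{\lfloor q/2\rfloor+1}\le\epsilon\,50^{-q}.$$
On this event, $W(Q-1)\le W/Z\le2$. On its complement, (12) gives $W(Q-1)\le\epsilon(3|X|/2+R)$. Using (10) and $2\cdot50^{-q}\le0.002\,q^{-1/2}$, we obtain
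$$\begin{aligned}\mathbb E(Y-WQ)&=\mathbb ER-\mathbb E[W(Q-1)]\\&\ge(1-\epsilon)\,\mathbb ER-\epsilon\big(\tfrac32\sqrt{\epsilon/q}+2\cdot50^{-q}\big)\\&\ge\Big(\frac{1-\epsilon}{12}-0.0035\Big)\epsilon\omega\ \ge\ \frac{\sqrt2}{20}\,\epsilon\omega .\end{aligned}$$
Moreover, $Q\le2$ when $F\ge1/2$, $Q\le q$ when $n_0\ge1$, and $Q\le\tau$ always. Thus
$$\mathbb EQ\le2+q\epsilon\,50^{-q}+\tau\epsilon^q\le4 .$$
The expectation of (11) is therefore at most
$$\frac4\tau-\frac{\gamma\epsilon\omega}{20}+\gamma^2\epsilon=\frac1\tau\Big(4-\frac{D\omega^2}{800}\Big)\le-\frac1\tau.\qquad\square$$

*Proof of Theorem 3.* Take $c=10^{-11}$. Lemma 6 applies with any even integer $\tau'\in[\bar\tau/2,\bar\tau-1]$ and gives $U$ and $g$.

Choose a $(D+1)\times\varrho$ matrix $O$ whose rows are orthonormal and orthogonal to the all-ones vector. The columns $v_1,\dots,v_\varrho$ of $\sqrt\varrho\,UO$ satisfy $\sum_iv_i=0$ and $\varrho^{-1}\sum_iv_iv_i^\top=UU^\top$. For a number $\epsilon_0\in(0,1]$ to be chosen, define
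$$\Psi(\theta)=\epsilon_0\sqrt{1+(g^\top\theta)^2},\qquad\psi_i(\theta)=\Psi(\theta)+v_i^\top\theta .$$
With $t=g^\top\theta$ and $u=\epsilon_0t/\sqrt{1+t^2}$, the gradient is $ug$ and the full-batch EFIM is $M(u)=UU^\top+u^2gg^\top$. Since $\|g\|\le1$ and
$$\operatorname{tr}M(u)\le n\max_iM(u)_{ii}\le\tau'+1\le\bar\tau,$$
the first assertion holds.

Let $\Xi(u)=g^\top(I+M(u)S)^{-1}g$. There are finitely many possible index samples. For each, its probability and the value of $\Xi(u)$ are continuous in $u$. At $u=0$, both sampling rules are uniform. By Lemma 6, there are $u_0,c_1,C_1>0$ such that, for both rules,
$$\mathbb E\,\Xi(u)\le-c_1\quad\text{and}\quad|\Xi(u)|\le C_1\qquad\text{whenever }|u|\le u_0 .$$
Choose $\epsilon_0\le\min\{1,u_0,1/(2C_1),c_1/(4C_1^2)\}$.

Writing $\Xi_k$ for the value of $\Xi$ at iteration $k$, we have
$$t_{k+1}=t_k(1-\beta_k\Xi_k),\qquad\beta_k=\alpha_k\epsilon_0/\sqrt{1+t_k^2}.$$
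Here $t_0\ne0$ and $|\beta_k\Xi_k|\le1/2$. The inequality $(1-z)^{-1}\le1+z+2z^2$, valid for $|z|\le1/2$, gives
$$\mathbb E\big[\,|t_{k+1}|^{-1}\mid\mathcal F_k\big]\le(1-c_1\beta_k/2)\,|t_k|^{-1}.$$
Almost surely, therefore, $|t_k|^{-1}$ converges and $\sum_k\beta_k/|t_k|<\infty$. A positive limit would make $t_k$ bounded, contradicting $\sum\alpha_k=\infty$. Hence $|t_k|\to\infty$, so $\Psi(\theta_k)\to\infty$ and $\|\nabla\Psi(\theta_k)\|\to\epsilon_0\|g\|$. $\square$

## Appendix C. Proof of Theorem 4

We follow the Jacobian stability approach of Zhang et al. (2019). As in Du et al. (2019), an activation can change only if its initial preactivation lies in a thin interval. The smaller width comes from splitting the indicator of that interval into low and high frequencies.

We use two consequences of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $X$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$. Let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $\mathbb EX$. Then
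$$\mathbb P\big(\lambda_{\min}(X)\le\mu_{\min}/2\big)\le Ne^{-\mu_{\min}/(8R)},\qquad\mathbb P(\|X\|\ge t)\le N2^{-t/R}\quad(t\ge6\mu_{\max}). \tag{13}$$

**Lemma 7.** *Let $\ell=\log(eN/\lambda_0)$ and $A\ge4$. There is a constant $C_A$, depending only on $A$, such that the following holds if $m\ge C_AN\ell\log(4N/\delta)/\lambda_0$. With probability at least $1-\delta/2$, we have $J_0J_0^\top\succeq(\lambda_0/2)I$ and, for all $\theta$,*
$$\|J(\theta)-J_0\|^2\le\frac{74\lambda_0}A+\frac{8A^2N\ell}{\nu^2\lambda_0^2\,m}\|\theta-\theta_0\|^2 .$$

*Proof.* The matrix $J_0J_0^\top$ is a sum of $m$ independent positive semidefinite matrices of norm at most $N/m$. By (13), the first claim fails with probability at most $\delta/4$.

*Step 1: separation.* Let $\vartheta_{ij}$ be the angle between $x_i$ and $x_j$. Then $K_{ij}=\cos\vartheta_{ij}\,(\pi-\vartheta_{ij})/(2\pi)$, so $\lambda_0\le1/2$. For $i\neq j$, testing $K$ on $e_i-e_j$ gives
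$$\lambda_0\le\frac{1-\cos\vartheta_{ij}}2+\frac{\vartheta_{ij}\cos\vartheta_{ij}}{2\pi}\le\vartheta_{ij}.$$
Thus, for each $i$, at most one data point makes an angle less than $\lambda_0/2$ with $-x_i$. Every other $j\ne i$ satisfies
$$1-|x_i^\top x_j|\ge1-\cos(\lambda_0/2)\ge\lambda_0^2/9. \tag{14}$$

*Step 2: frequency splitting.* Put $\Lambda=A\sqrt\ell/\lambda_0$. For $0<\rho\le1/\Lambda$, define
$$P_\rho(t)=\frac1{2\pi}\int_{-\Lambda}^{\Lambda}\frac{2\sin\rho\xi}\xi\,e^{\mathrm i\xi t}\,d\xi,\qquad T_\rho(t)=\mathbf 1\{|t|\le\rho\}-P_\rho(t).$$
Then $|P_\rho|\le\rho\Lambda$, $|T_\rho|\le2$ and $\int T_\rho^2\le2\rho$. The Fourier transform of $T_\rho$ vanishes on $(-\Lambda,\Lambda)$ and is bounded by $2\rho$.

For a standard Gaussian vector $v$, let $\mathbf T_\rho(v)=(T_\rho(v^\top x_i))_{i\le N}$ and $\Sigma_\rho=\mathbb E\,\mathbf T_\rho\mathbf T_\rho^\top$. The diagonal entries of $\Sigma_\rho$ are at most $2\rho/\sqrt{2\pi}\le\rho$, so all its entries have modulus at most $\rho$.

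For a pair satisfying (14), $\|\xi x_i+\xi'x_j\|^2\ge\lambda_0^2(\xi^2+\xi'^2)/9$. Plancherel's theorem in $\mathbb R^2$ then gives
$$|(\Sigma_\rho)_{ij}|\le\frac{\rho^2}{\pi^2}\Big(\int_{|\xi|>\Lambda}e^{-\lambda_0^2\xi^2/18}\,d\xi\Big)^2\le\frac{324\,\rho}{\pi^2\lambda_0^4\Lambda^3}\,e^{-A^2\ell/9}\le\frac{\rho\,e^{-\ell}}{\lambda_0}\le\frac\rho N .$$
Summing absolute values along each row shows that $\|\Sigma_\rho\|\le3\rho$.

*Step 3: all scales at once.* Let $j_*$ be the least integer with $4^{j_*}\ge AN/\lambda_0$, so that $j_*=O(\ell+\log A)$. Put
$$\rho_j=2^{-j}/\Lambda,\qquad\Gamma(v)=\sum_{j=0}^{j_*}\mathbf T_{\rho_j}(v)\mathbf T_{\rho_j}(v)^\top .$$
We have $\|\Gamma(v)\|\le4N(j_*+1)$ and $\|\mathbb E\Gamma\|\le6/\Lambda\le6\lambda_0/A$. Write the initial weights as $\nu v_r$. By (13), with probability at least $1-\delta/4$,
$$\Big\|\frac1m\sum_r\Gamma(v_r)\Big\|\le36\lambda_0/A. \tag{15}$$

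For every $v$, every $\Delta\ge0$ and every nonnegative unit vector $u$, we claim that
$$\Big(\sum_iu_i\mathbf 1\{|v^\top x_i|\le\Delta\}\Big)^2\le8N\Lambda^2\Delta^2+2\lambda_0/A+2u^\top\Gamma(v)u. \tag{16}$$
If $\Delta>1/\Lambda$, this holds because the left side is at most $N$. Otherwise, take the smallest $\rho_j\ge\Delta$, so that $\rho_j\le\max\{2\Delta,\rho_{j_*}\}$. The sum on the left is at most $\sqrt N\rho_j\Lambda+u^\top\mathbf T_{\rho_j}(v)$, and squaring proves (16).

Finally, let $\Delta_r=\|w_r/\nu-v_r\|$. The activation of neuron $r$ on $x_i$ can change only if $|v_r^\top x_i|\le\Delta_r$. For a unit vector $z$, it follows that
$$\|(J(\theta)-J_0)^\top z\|^2\le\frac1m\sum_r\Big(\sum_i|z_i|\,\mathbf 1\{|v_r^\top x_i|\le\Delta_r\}\Big)^2 .$$
Apply (16) with $u_i=|z_i|$, then use (15) and $\sum_r\Delta_r^2=\|\theta-\theta_0\|^2/\nu^2$. $\square$

**Lemma 8.** *Let $\sigma^2=\lambda_{\min}(J_0J_0^\top)>0$ and $\|J-J_0\|\le\eta\sigma$ with $\eta\le1/2$. For all $\lambda>0$ and $r\in\mathbb R^N$, the vectors $v=J^\top(\lambda I+JJ^\top)^{-1}r$ and $\bar v=J_0^\top(\lambda I+J_0J_0^\top)^{-1}r$ satisfy $\|v-\bar v\|\le3\eta\|\bar v\|$.*

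*Proof.* Put $E=J-J_0$, $H'=\lambda I+JJ^\top$ and $z=(\lambda I+J_0J_0^\top)^{-1}r$. Since $JJ^\top-J_0J_0^\top=EJ_0^\top+JE^\top$, the resolvent identity gives
$$v-\bar v=(I-J^\top H'^{-1}J)E^\top z-J^\top H'^{-1}E\bar v .$$
Now use $\|I-J^\top H'^{-1}J\|\le1$, $\|z\|\le\|\bar v\|/\sigma$ and $\|J^\top H'^{-1}\|\le1/((1-\eta)\sigma)$. $\square$

*Proof of Theorem 4. Step 1: initialization.* Let $r_0=f(\theta_0)-y$. Since $\mathbb E\|r_0\|^2=N\nu^2/2+\|y\|^2$, Markov's inequality gives $\|r_0\|^2\le4N(\nu^2+y_{\max}^2)/\delta$ with probability at least $1-\delta/4$.

Let $\mathcal B$ be the closed ball around $\theta_0$ with squared radius
$$R^2=\frac{576N(\nu^2+y_{\max}^2)}{\lambda_0\delta^2}.$$
Apply Lemma 7 with $A=3\cdot10^6$. If $C$ in (4) is large enough, then with probability at least $1-\delta/2$,
$$\sigma^2:=\lambda_{\min}(J_0J_0^\top)\ge\lambda_0/2,\qquad\|J(\theta)-J_0\|\le\sigma/100\quad\text{on }\mathcal B .$$
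Fix an initialization with all three properties.

Along any segment, the derivative of $f$ is given by $J$ except at finitely many points. Hence $\theta\mapsto f(\theta)-J_0\theta$ is $(\sigma/100)$-Lipschitz on $\mathcal B$. Let $\Pi$ be the projection onto $\mathcal B$ and define
$$\tilde f(\theta)=f(\Pi\theta)+J_0(\theta-\Pi\theta).$$
Then $\tilde f=f$ on $\mathcal B$, and $\tilde f(\theta)-J_0\theta$ is $(\sigma/100)$-Lipschitz everywhere.

*Step 2: one-step descent.* Put
$$H=\lambda I+J_0J_0^\top,\qquad r_k=\tilde f(\theta_k)-y,\qquad\bar d_k=-J_0^\top H^{-1}r_k,\qquad\Phi_k=r_k^\top H^{-1}r_k .$$
Consider the auxiliary process that follows SENG until an iterate lies outside $\mathcal B$, and uses $\hat d_k=\bar d_k$ from then on. In this step, all $L^2$ norms are conditional on $\mathcal F_k$.

Each row of $J_k$ has norm at most $1$, so $\tau\le N/\lambda\le q/25$. Before the exit, Lemma 5 gives
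$$\|\hat d_k-d_k\|_{L^2}\le\tfrac25\|d_k\|, \tag{17}$$
and Lemma 8 gives $\|d_k-\bar d_k\|\le0.03\|\bar d_k\|$. Thus, at all times,
$$\|\hat d_k-\bar d_k\|_{L^2}\le0.45\|\bar d_k\|,\qquad\|\hat d_k\|_{L^2}\le1.5\|\bar d_k\|.$$

The Lipschitz bound and the full row rank of $J_0$ let us write $r_{k+1}-r_k=\alpha J_0(\hat d_k+e_k)$ with $\|e_k\|\le\|\hat d_k\|/100$. Set $u_k=\hat d_k+e_k-\bar d_k$, so that $\|u_k\|_{L^2}\le\|\bar d_k\|/2$. Since $J_0^\top H^{-1}J_0\preceq I$ and $\alpha\le1$,
$$\Phi_{k+1}\le\Phi_k-2\alpha\,\bar d_k^\top(\bar d_k+u_k)+\alpha\|\bar d_k+u_k\|^2=\Phi_k-\alpha\|\bar d_k\|^2+\alpha\|u_k\|^2 .$$
Let $\mu=\sigma^2/(\lambda+\sigma^2)$ and $\zeta=1-\alpha\mu/2$. Because $\|\bar d_k\|^2\ge\mu\Phi_k$,
$$\mathbb E\Big[\Phi_{k+1}+\frac\alpha9\|\hat d_k\|^2\ \Big|\ \mathcal F_k\Big]\le\Phi_k-\frac\alpha2\|\bar d_k\|^2\le\zeta\Phi_k .$$

*Step 3: the whole trajectory.* We control the error and the distance travelled with one supermartingale, as Oymak & Soltanolkotabi (2019) do for SGD. By Step 2,
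$$\zeta^{-k}\Phi_k+\frac\alpha9\sum_{j<k}\zeta^{-j-1}\|\hat d_j\|^2$$
is a nonnegative supermartingale. By the maximal inequality, it stays at most $4\Phi_0/\delta$ for all $k$ with probability at least $1-\delta/4$. On this event, the Cauchy–Schwarz inequality gives
$$\Big(\sum_j\alpha\|\hat d_j\|\Big)^2\le\frac\alpha{1-\zeta}\cdot\frac{36\Phi_0}\delta=\frac{72\Phi_0}{\mu\delta}\le\frac{72\|r_0\|^2}{\sigma^2\delta}\le R^2 .$$
The auxiliary process therefore never leaves $\mathcal B$, and it coincides with SENG. Moreover,
$$\|r_k\|^2\le(\lambda+N)\Phi_k\le\frac4\delta\cdot\frac{\lambda+N}{\lambda+\lambda_0/2}\,\zeta^k\|r_0\|^2\le\frac{8N}{\lambda_0\delta}\,\zeta^k\|r_0\|^2 .$$
Since $\mu\ge\lambda_0/(2\lambda+\lambda_0)$, this proves (5). The failure probabilities add up to at most $\delta$.

*Step 4: general sketches.* The sketch entered only through (17). The algebraic identity (6), with general $\lambda$, reads
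$$\hat d-d=-U(\lambda I+U^\top SU)^{-1}U^\top(S-I)d .$$
Here $d$ lies in the range of $U=J_k^\top$. If the distortion on that range is at most $2/7$, the projection of $(S-I)d$ onto it has norm at most $\frac27\|d\|$. Also, $\|U(\lambda I+U^\top SU)^{-1}U^\top\|\le\frac75$. Hence $\|\hat d-d\|\le\frac25\|d\|$.

Replace each sketch that violates the distortion bound by the identity. The modified process satisfies (17), so Steps 1–3 apply to it. It differs from SENG with probability at most $\sum_k\delta_k$. $\square$
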